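# Stable Gradient Coding: Optimal Load with Bounded Error Amplification

Claude

*Autonomous unpublished manuscript*

## Abstract

Tandon, Lei, Dimakis and Karampatziakis showed that $n$ workers, each holding $s+1$ cyclically consecutive data partitions out of $n$, can deliver a full gradient despite any $s$ stragglers. Their coefficients are random, with no bound on how much decoding magnifies errors. For every $n$ and $s$, we construct a code on the same placement with small integer coefficients, decoded by one signed sum and one division. If $s+1\le n/2$, the coefficients lie in $\{-1,0,1,2\}$ and errors are amplified by at most $3$, a constant that cannot be lowered. In general the amplification is $O(n/(n-s))$, and we prove a matching lower bound for all real codes on this placement. Other placements can gain a logarithmic factor, and no more.

## 1 Introduction

We show that gradient coding [1] can be numerically stable at its optimal load, with no divisibility assumption. Seven workers and two stragglers illustrate the method. Let $g_1,\dots,g_7$ be the partial gradients, let $g$ be their sum, and let the workers send

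$$
\begin{aligned}
m_1&=g_1+g_2+g_3, & m_2&=g_4+2g_5+2g_6, & m_3&=-g_5-g_6+g_7,\\
m_4&=2g_7+g_1+2g_2, & m_5&=-g_2+g_3+g_4,\\
m_6&=2g_3+2g_4+g_5, & m_7&=g_6+g_7+g_1.
\end{aligned}
$$

Each worker uses three cyclically consecutive partitions, and

$$
g\;=\;m_1+m_2+m_3\;=\;-m_3+m_4+m_5\;=\;-m_5+m_6+m_7 .
$$

Workers 3 and 5 are *links*: each occurs in two adjacent identities, with opposite signs. If a link straggles, we add its two identities. If another worker straggles, we discard its identity. Either event costs at most one identity, so one survives any two stragglers. For instance, without workers 3 and 6 we have $g=(m_1+m_2+m_4+m_5)/2$.

We build such a chain of identities for all $n$ and $s$, using a queue to keep the coefficients small. This strengthens the cyclic repetition theorem [1, Theorem 3]. The placement, message length and straggler tolerance are unchanged, and the error amplification is now within a constant factor of the best possible on that placement. The construction also handles unequal loads. Proofs are in the appendix.

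### 1.1 The Effects of Cancellation

Messages are rounded, and often compressed. If the master obtains $g$ as a difference of large terms, small errors in the messages become large errors in $g$. We measure this by the *amplification* $\kappa$, defined in Section 2.2. For $s+1\le n/2$ and $n$ partitions, the schemes compare as follows.

| Scheme | Requires | Largest load | Amplification |
|---|---|---|---|
| Fractional repetition [1] | $s+1$ divides $n$ | $s+1$ | $1$ |
| Cyclic repetition [1] | | $s+1$ | no bound given |
| Complex cyclic MDS [2] | | $s+1$ | $\ge 2^{s/4}$ for even $s$ (Section 6.7) |
| Binary codes [5, 6] | | $\ge n/\lfloor n/(s+1)\rfloor$ | $1$ |
| This paper | | $s+1$ | $\le 3$ |

### 1.2 Related Work

Tandon et al. [1] proved that each partition must be stored $s+1$ times, and gave the first two schemes in the table. Raviv et al. [2] and Halbawi et al. [3] gave deterministic constructions from MDS codes. The complex code of [2] finds a decoding vector in $O(s\log^2s+n\log n)$ operations, and ours takes $O(n)$. Wang et al. [4] treated unequal loads.

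Closest to our aim are the binary codes of Charalambides, Mahdavifar and Hero [5] and of Ou-azzou, Kissami and Bergou [6]. Like fractional repetition, they split the workers into $s+1$ classes, each of which covers the data. This avoids all cancellation, but it overloads some worker whenever $s+1$ does not divide $n$, by a factor that can approach $2$. Our decoder extends their pigeonhole argument to classes that share workers. Ye and Abbe [7] bound condition numbers by giving up some straggler tolerance, and Ramamoorthy et al. [8] obtain stability using feedback. We know of no earlier code with optimal load and constant amplification for all $s+1\le n/2$, and of no earlier lower bound on amplification valid for all codes.

Several of our tools are classical. Laying intervals end to end around a circle is McNaughton's wrap-around rule, also used in [3, 4]. Lemma 2 is in the spirit of Carleson's embedding theorem and the Montgomery–Vaughan inequality [9], and we prove it directly. We also borrow determinant weights from volume sampling, and Cauchy projections from $\ell_1$ sketching.

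## 2 Preliminaries

### 2.1 Notation

There are $n$ workers $W_1,\dots,W_n$, $k$ partitions and $s$ stragglers. We write $[n]=\{1,\dots,n\}$ and $(x,x']=\{x+1,\dots,x'\}$, and $\mathbf 1$ is the all-ones row. Partition indices are read modulo $k$. Throughout,

$$r=n-s-1\ge1 .$$

The omitted case $s=n-1$ is trivial, since every worker can then send $g$.

### 2.2 The General Setup

We use the model of [1]. Worker $W_i$ sends $\sum_jB_{ij}g_j$, where $B\in\mathbb R^{n\times k}$ has rows $b_i$. Its *load* is the number of non-zeros in $b_i$. A scheme $(A,B)$ is *robust to $s$ stragglers* if, for each set of $n-s$ workers, the real matrix $A$ has a row $a$ supported in that set with $aB=\mathbf 1$. The scheme is *cyclic* if $k=n$ and $b_i$ is supported in $\{i,\dots,i+s\}$.

The *amplification* is the componentwise condition number of the product $AB$ (see [10]):

$$
\kappa(A,B)=\max_{a\text{ row of }A}\ \max_{j\in[k]}\ \sum_{i=1}^n|a_iB_{ij}|\ \ge 1 .
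$$

Suppose each message has relative error at most $\varepsilon$ in some norm. By the triangle inequality, the decoded gradient has error at most $\varepsilon\kappa\sum_j\|g_j\|$. Equality can occur with a single non-zero $g_j$. Rescaling a row of $B$, and inversely the matching column of $A$, does not change $\kappa$.

Every column of a robust $B$ has at least $s+1$ non-zeros, as otherwise all its holders could straggle [1]. If column $j$ has exactly $s+1$, letting all holders but one straggle shows that

$$
B_{ij}\ne0\quad\Longrightarrow\quad\text{some row of }A\text{ has }a_i=1/B_{ij}. \tag{1}
$$

Section 3 determines the best amplification of cyclic schemes up to a constant factor. Section 4 considers all placements of optimal load.

## 3 Cyclic Placement

We begin with the cancellation that no choice of coefficients can avoid.

**Theorem 1 (Lower bound on amplification).** *Let $(A,B)$ be a cyclic scheme robust to $s$ stragglers.*

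*(a) We have $\kappa(A,B)\ge n/(34r)$.*

*(b) If $n$ and $s$ are both odd, then $\kappa(A,B)\ge3$.*

To match this, we first construct a scheme for arbitrary loads and then specialize it.

### 3.1 Queue Scheme

Fix loads $\ell_1,\dots,\ell_n\in[k-1]$ with the minimum possible total, $\sum_i\ell_i=k(s+1)$. We maintain a queue $(y,x]$ of at most $k$ consecutive integers. A *base worker* appends integers to the back, and will hold the corresponding partitions. A *link* removes integers from the front, and will hold all the other partitions.

> **Algorithm 1 (assigning roles).** Start with $x=y=0$. For $i=1,\dots,n$:
>
> - If $x-y+\ell_i\le k$, make $W_i$ a base worker, set $J_i=(x,x+\ell_i]$, and increase $x$ by $\ell_i$.
> - Otherwise make $W_i$ a link, set $J_i=(y,y+k-\ell_i]$, and increase $y$ by $k-\ell_i$.

Call $W_i$ *marked for $j$* if $J_i$ contains an integer congruent to $j$ modulo $k$.

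**Lemma 1.** *Algorithm 1 creates exactly $s$ links. For each $j$, the workers marked for $j$ alternate between base workers and links, beginning and ending with a base worker.*

Number the links $1,\dots,s$ in order. They cut the list of base workers into groups $1,\dots,s+1$, some possibly empty. Link $v$ lies between groups $v$ and $v+1$.

> **Algorithm 2 (column $j$ of $B$).** For each pair $c<c'$ of consecutive elements of $\{0,s+1\}\cup\{v:\text{link }v\text{ is marked for }j\}$:
>
> - By Lemma 1, groups $c+1,\dots,c'$ contain exactly one marked worker, say in group $\gamma$. Give it the entry $c'-c$.
> - Give link $v$ the entry $v-c$ if $c<v<\gamma$, and $v-c'$ if $\gamma\le v<c'$.
>
> All remaining entries are zero.

> **Algorithm 3 (decoding).** Find consecutive elements $e<e'$ of $\{0,s+1\}\cup\{v:\text{link }v\text{ responded}\}$ such that groups $e+1,\dots,e'$ contain no straggler. Sum the messages of these groups, add that of link $e'$, subtract that of link $e$, and divide by $e'-e$. The fictitious links $0$ and $s+1$ send zero.

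One scan of the workers finds $e$ and $e'$, so $A$ need not be stored.

**Theorem 2.** *Let $H=\lceil k/(k-\max_i\ell_i)\rceil$. The queue scheme is robust to $s$ stragglers, and $W_i$ has load exactly $\ell_i$. The entries of $B$ are integers in $[1-H,H]$, and $\kappa(A,B)\le2H-1$.*

### 3.2 Cyclic Queue Scheme

Take $k=n$ and all loads equal to $s+1$. When $n$ and $s+1$ are coprime, the queue produces exactly the cyclic placement, up to the order of the workers. The example of Section 1 is the case $n=7$, $s=2$. In the other cases we interleave $\gcd(n,s+1)$ shifted copies of a smaller scheme. This gives our main result.

**Theorem 3.** *For every $n$ and $0\le s\le n-2$ there is an explicit cyclic scheme robust to $s$ stragglers, with integer entries $|B_{ij}|\le\lceil n/r\rceil$ and*

$$\kappa(A,B)\le2\lceil n/r\rceil-1 .$$

*Each decoding vector is a $\{0,\pm1\}$ vector divided by an integer in $[s+1]$, and is found in $O(n)$ operations. If $s+1\le n/2$, then $B_{ij}\in\{-1,0,1,2\}$ and $\kappa(A,B)\le3$.*

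By Theorems 1 and 3, the least amplification of a cyclic scheme is $\Theta(n/(n-s))$, uniformly in $n$ and $s$. It is exactly $3$ when $n$ and $s$ are odd and $s+1\le n/2$.

## 4 Arbitrary Placements

We now allow any number of partitions and any placement with the optimal load $k(s+1)/n$. If $n-s\ge\Omega(n)$, Theorem 3 already gives constant amplification. In general, changing the placement gains at most a logarithmic factor.

**Theorem 4.** *If $(A,B)$ is robust to $s$ stragglers and every load is at most $k(s+1)/n$, then*

$$\kappa(A,B)\ge\frac{n/r}{8\log_2(8n/r)} .$$

The logarithm cannot be removed. The next scheme gives different workers random coefficients at different scales, so that few of them can be nearly dependent in the same way.

**Theorem 5.** *Fix an integer $K\ge4$. For all sufficiently large $r$, with $n=Kr$ and $s=n-r-1$, there is a scheme robust to $s$ stragglers with $k=n$, all loads equal to $s+1$, and*

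$$\kappa(A,B)\le\frac{544K}{\lfloor\frac12\log_2K\rfloor}.$$

## 5 Conclusion

Gradient coding needs no extra load to be stable when a constant fraction of the workers respond. When almost all workers may straggle, cancellation is unavoidable, and the queue scheme is optimal up to a constant factor on the cyclic placement.

Two questions remain. We do not know the exact cyclic optimum for general $n$ and $s$. For unrestricted placements, a factor of order $\log(n/r)$ separates our bounds outside the range of Theorem 5. Our lower bounds concern real coefficients, as in [1].

## 6 Appendix - Proofs

### 6.1 Proof of Theorem 1

Write $\kappa=\kappa(A,B)$. Each column needs $s+1$ non-zeros, so every entry allowed by the cyclic pattern is non-zero.

We first show that $\operatorname{rank}B=r+1$. The first $r+1$ rows and columns form a triangular matrix with non-zero diagonal, so the rank is at least $r+1$. If it were larger, extending $\mathbf 1$ to a basis of the row space by rows of $B$ would give $r+1=n-s$ rows whose span misses $\mathbf 1$. This contradicts robustness.

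**Part (a).** We view the workers as hyperplanes in $\mathbb R^r$ and apply the following estimate on each line where $r-1$ of them meet.

**Lemma 2.** *Let $\kappa\ge1$, and let $z_i=x_i+y_i\sqrt{-1}$ be finitely many points with $y_i>0$ and $|x_i-x_h|\ge\max(y_i,y_h)/\kappa$ for $i\ne h$. Put $F_h=\sum_{i\ne h}1/(z_i-x_h)$. Then*

$$\sum_h|F_h|\le10.4\,\kappa\sum_h\frac1{y_h}.$$

Rescale so that $\|b_i\|_\infty=1$ for all $i$. Every entry of $A$ then has absolute value at most $\kappa$. Put $\beta_i=B_{i1}\in[-1,1]$.

*Step 1: an inequality for each decoding vector.* Let $|S|=r$ and $i\notin S$, and let $a$ be the decoding vector for $S\cup\{i\}$. Put $\sigma=\sum_{h\in S}|a_h|$. Reading $aB=\mathbf 1$ in a column where $B_{ij}=0$ gives $\sigma\ge1$. A column where $|B_{ij}|=1$ gives $\sigma\ge|a_i|-1$. Hence $3\sigma\ge|a_i|+1$. The first column gives $\sum_{h\in S}a_h\beta_h\ge1-|a_i|$. Combining these,

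$$
\sum_{h\in S}\frac{a_h\beta_h+3|a_i||a_h|}{1+a_i^2}\ \ge\ \frac{1-|a_i|+|a_i|(|a_i|+1)}{1+a_i^2}=1. \tag{2}
$$

*Step 2: weights.* Choose a basis $\mathbf 1,e_1,\dots,e_r$ of the row space, and let $(c_i,u_i)\in\mathbb R\times\mathbb R^r$ be the coordinates of $b_i$. Define $\varphi_i(p)=c_i+\langle u_i,p\rangle$ on $\mathbb R^r$. Then $aB=\mathbf 1$ implies $\sum_ia_i\varphi_i\equiv1$.

For $|S|=r$ let $w(S)=|\det(u_h:h\in S)|$, and let $Z=\sum_Sw(S)$. The $u_i$ span $\mathbb R^r$, so $Z>0$. Multiply (2) by $w(S)$, sum over $S$ and the $s+1$ indices $i\notin S$, and write $R=S\setminus\{h\}$. This gives

$$
(s+1)Z\le\sum_{|R|=r-1}\ \sum_{h\in E_R}\ \sum_{i\notin R\cup\{h\}}w(R\cup\{h\})\,\frac{a_h\beta_h+3|a_i||a_h|}{1+a_i^2}. \tag{3}
$$

Here $E_R=\{h\notin R:w(R\cup\{h\})>0\}$, and $a$ is the decoding vector for $R\cup\{h,i\}$.

*Step 3: restriction to a line.* Fix $R$ with $E_R\ne\emptyset$. The equations $\varphi_l=0$, $l\in R$, define a line. Parametrize it by $t$, with the direction $\xi$ defined by $\langle u,\xi\rangle=\det((u_l)_{l\in R},u)$ for all $u$. For $i\notin R$, the slope $\mu_i$ of $\varphi_i$ on this line satisfies $|\mu_i|=w(R\cup\{i\})$. For $i\in E_R$, write $\varphi_i=\mu_i(t-x_i)$ and $y_i=1/|\mu_i|$.

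Consider a term of (3). On the line we have $a_i\varphi_i+a_h\varphi_h\equiv1$. If $i\notin E_R$, comparing slopes gives $a_h=0$, and the term vanishes. If $i\in E_R$, comparing coefficients shows that $\Delta=x_i-x_h\neq0$ and

$$a_h=\frac1{\mu_h\Delta},\qquad a_i=-\frac1{\mu_i\Delta}.$$

Since $|a_i|,|a_h|\le\kappa$, the points $z_i=x_i+y_i\sqrt{-1}$, $i\in E_R$, satisfy the hypothesis of Lemma 2. The term equals

$$\frac{\operatorname{sgn}(\mu_h)\beta_h\Delta+3y_i}{\Delta^2+y_i^2}.$$

Its sum over $i$ is $\operatorname{sgn}(\mu_h)\beta_h\operatorname{Re}F_h-3\operatorname{Im}F_h\le\sqrt{10}\,|F_h|$. As $10.4\sqrt{10}<33$, Lemma 2 and (3) give

$$
(s+1)Z\le33\kappa\sum_R\sum_{h\in E_R}w(R\cup\{h\})=33\kappa\,rZ .
$$

Therefore $n/r=1+(s+1)/r\le34\kappa$.

**Part (b).** Suppose $\kappa<3$. For each decoding vector $a$ and column $j$, the terms $a_iB_{ij}$ sum to $1$ and their absolute values sum to less than $3$. So each exceeds $-1$. By (1), the ratio of any two non-zero entries in a row of $B$ exceeds $-1$. The same holds for its reciprocal, so the ratio is positive. After rescaling rows we may assume $B\ge0$.

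The space $V=\{a\in\mathbb R^n:aB\in\mathbb R\mathbf 1\}$ has dimension $n-(r+1)+1=s+1$. The functionals $v_i(a)=a_i$ span its dual, and we read their indices modulo $n$. For $a\in V$, entries $j-1$ and $j$ of $aB$ agree, so

$$B_{jj}\,v_j-B_{j-s-1,\,j-1}\,v_{j-s-1}\in\operatorname{span}(v_{j-s},\dots,v_{j-1}).$$

Hence all the lists $(v_{j-s},\dots,v_j)$ have the same span, and each is a basis of the dual. Let $D_j\ne0$ be its determinant in a fixed basis. The displayed relation shows that $D_j/D_{j-1}$ has sign $(-1)^s$. Multiplying around the cycle gives $(-1)^{ns}=1$, so $n$ and $s$ are not both odd. ∎

#### 6.1.1 Proof of Lemma 2

Let $M=\sum_h1/y_h$ and $f(t)=\sum_i1/(z_i-t)$. Let $I_h$ be the open interval of length $y_h/\kappa$ centered at $x_h$. These intervals are disjoint. We use repeatedly that $\int_{\mathbb R}|t-z_h|^{-2}dt=\pi/y_h$.

By residues,

$$
\int_{\mathbb R}|f|^2=2\pi\sum_{i,h}\frac{y_i+y_h}{|z_i-\bar z_h|^2}=4\pi\sum_h\sum_i\frac{y_i}{|z_i-\bar z_h|^2}.
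$$

For $t\in I_i$ we have $|t-z_h|^2\le(|x_i-x_h|+y_i/2)^2+y_h^2\le\frac54|z_i-\bar z_h|^2$. Thus

$$\frac{y_i}{|z_i-\bar z_h|^2}\le\frac{5\kappa}4\int_{I_i}\frac{dt}{|t-z_h|^2},$$

and summing gives $\int|f|^2\le5\pi^2\kappa M$. Let $f_h$ be the average of $f$ over $I_h$. Two applications of Cauchy–Schwarz give

$$
\sum_h|f_h|\le\Big(\sum_h\frac1{|I_h|}\Big)^{1/2}\Big(\int|f|^2\Big)^{1/2}\le\sqrt5\,\pi\kappa M .
$$

It remains to compare $F_h$ with $f_h$. The term $i=h$ of $f$ has modulus at most $1/y_h$. For $i\ne h$ and $t\in I_h$ we have $|t-x_h|\le|I_h|/2\le|z_i-x_h|/2$. So $|z_i-t|\le\frac32|z_i-x_h|$, and

$$\Big|\frac1{z_i-x_h}-\frac1{z_i-t}\Big|\le\frac{3|I_h|}{4|z_i-t|^2}.$$

Averaging over $I_h$ and summing,

$$\sum_h|F_h-f_h|\le M+\frac34\sum_i\int_{\mathbb R}\frac{dt}{|z_i-t|^2}=\Big(1+\frac{3\pi}4\Big)M .$$

The lemma follows from $\kappa\ge1$ and $\sqrt5\pi+1+3\pi/4<10.4$. ∎

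### 6.2 Proof of Lemma 1

After each step $0<x-y\le k$. Indeed, a base worker is created only if its interval fits, and a link only if the queue has more than $k-\ell_i$ elements.

Step $i$ changes $x-y$ by $\ell_i$ for a base worker and by $\ell_i-k$ for a link. With $\lambda$ links, the final length is $k(s+1-\lambda)$. Hence $\lambda=s$ and the final length is $k$.

The queue never contains two integers congruent to $j$. It starts with none and ends with one. A marked base worker inserts one, a marked link removes one, and unmarked workers do neither. These insertions and removals must therefore alternate as claimed. ∎

### 6.3 Proof of Theorem 2

*Loads.* A base worker has non-zero entries exactly in the $\ell_i$ columns for which it is marked. A link has non-zero entries exactly in the $k-(k-\ell_i)=\ell_i$ columns for which it is unmarked.

*Entries.* The intervals of any $H$ consecutive links together form a run of at least $k$ consecutive integers. So for each $j$, one of these links is marked. Hence $c'-c\le H$ in Algorithm 2. Base entries lie in $[0,H]$, and link entries in $[1-H,H-1]$.

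*The chain of identities.* Fix a column $j$. Let $f_v$ be the entry of link $v$, with $f_0=f_{s+1}=0$, and let $G_v$ be the sum of the entries of group $v$. We claim that for all $v\in[s+1]$,

$$
f_v-f_{v-1}+G_v=1,\qquad|f_v|+|f_{v-1}|+G_v\le2H-1. \tag{4}
$$

Take $c,c',\gamma$ from Algorithm 2 with $c<v\le c'$. Then $f_u=u-c$ for $c\le u<\gamma$, and $f_u=u-c'$ for $\gamma\le u\le c'$.

- If $v\ne\gamma$, then $G_v=0$, $f_v-f_{v-1}=1$ and $|f_v|+|f_{v-1}|\le2H-2$.
- If $v=\gamma$, then $G_v=c'-c$ and $f_{v-1}-f_v=|f_{v-1}|+|f_v|=c'-c-1$.

In both cases (4) holds.

*Decoding.* Suppose $\sigma$ links straggle. The responding links cut the groups into $s+1-\sigma$ runs. At most $s-\sigma$ base workers straggle, so some run contains none of them, and Algorithm 3 finds $e<e'$. Averaging (4) over $e<v\le e'$ gives

$$
\frac{f_{e'}-f_e+\sum_{v=e+1}^{e'}G_v}{e'-e}=1,\qquad
\frac{|f_{e'}|+|f_e|+\sum_{v=e+1}^{e'}G_v}{e'-e}\le2H-1 .
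$$

The first relation says $(aB)_j=1$. Since base entries are non-negative, the second says $\sum_i|a_iB_{ij}|\le2H-1$. ∎

### 6.4 Proof of Theorem 3

Suppose first that $\gcd(n,s+1)=1$. Apply Theorem 2 with $k=n$ and $\ell_i=s+1$, so that $H=\lceil n/r\rceil$.

There are $r+1$ base workers. For $u=0,\dots,r$, one of them holds the $s+1$ partitions following $u(s+1)$. Link $v$ has interval $((v-1)r,vr]$. It therefore holds the $s+1$ partitions following $vr$, and $vr\equiv(n-v)(s+1)\pmod n$. As $v$ ranges over $[s]$, the number $n-v$ ranges over $r+1,\dots,n-1$. By coprimality, each cyclic interval of length $s+1$ occurs exactly once. Reordering the workers makes the scheme cyclic.

In general let $q=\gcd(n,s+1)$, $n'=n/q$ and $s'+1=(s+1)/q$. Form $q$ classes of $n'$ workers. Class $c\in\{0,\dots,q-1\}$ merges the partitions into the blocks $(c+q(j-1),\,c+qj]$, $j\in[n']$, and runs the cyclic $(n',s')$ scheme on the block sums. Its $i$-th worker holds the $s+1$ partitions following $c+q(i-1)$. Again each cyclic interval occurs once.

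Some class has at most $\lfloor s/q\rfloor=s'$ stragglers, and the master decodes from that class alone. Since $n'/(n'-s'-1)=n/r$, the bounds are unchanged. Finally, $s+1\le n/2$ gives $H=2$. ∎

### 6.5 Proof of Theorem 4

The matrix $B$ has at least $k(s+1)$ non-zeros, so every load equals $k(s+1)/n$. Each row is therefore non-zero and vanishes on a fraction $\delta=r/n$ of the columns.

Rescale so that $\frac1k\sum_j|B_{ij}|=1$. Averaging over columns in the definition of $\kappa$ gives $\|a\|_1\le\kappa$ for every decoding vector. It follows that, whenever $\sum_jw_j=1$,

$$\#\{i:|\langle b_i,w\rangle|<1/\kappa\}\le r. \tag{5}$$

Indeed, decoding from $r+1$ such workers would give $1=\sum_ia_i\langle b_i,w\rangle<1$.

Let $\mu_i=\frac1k\sum_jB_{ij}\in[-1,1]$ and $\rho_i=\frac1k\sum_j|B_{ij}-\mu_i|$. Then

$$2\ge\rho_i\ge\max(\delta|\mu_i|,\,1-|\mu_i|)\ge\delta/2 .$$

Let $\xi_1,\dots,\xi_k$ be independent standard Cauchy variables with average $\bar\xi$. Independently, let $\lambda$ be uniform on $\{1,2,4,\dots,2^L\}$, where $L=\lceil\log_2(2/\delta)\rceil$. Set $w_j=(1+\lambda(\xi_j-\bar\xi))/k$. Then $\sum_jw_j=1$ and

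$$\langle b_i,w\rangle=\mu_i+\frac\lambda k\sum_j(B_{ij}-\mu_i)\xi_j .$$

Given $\lambda$, this is a Cauchy variable with center $\mu_i$ and scale $\lambda\rho_i$. For at least one value of $\lambda$ the scale lies in $[1,2]$. The density is then at least $1/(5\pi)$ throughout $[-1,1]$. Hence

$$\Pr\big(|\langle b_i,w\rangle|<1/\kappa\big)\ge\frac2{5\pi\kappa(L+1)}\ge\frac1{8\kappa\log_2(8/\delta)} .$$

Taking expectations in (5) proves the theorem. ∎

### 6.6 Proof of Theorem 5

It suffices to construct $B$ with $K$ columns and one zero per row, and then repeat each column $r$ times. Let $L=\lfloor\frac12\log_2K\rfloor$ and $\varepsilon=L/(512K)<1/4$.

*Construction.* For each $j\in[K]$, draw $r$ independent rows of *class $j$* as follows. Choose $\eta$ uniformly from $\{2^{-4},\dots,2^{-3-L}\}$. Set $b(j)=0$ and $b(p)=1+\eta U_p$ for $p\ne j$, where the $U_p$ are independent and uniform on $[-1,1]$. Note that $1/(8\sqrt K)\le\eta\le1/16$.

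We claim that, for large $r$, with positive probability

$$\#\{i:|\langle b_i,w\rangle|<\varepsilon\}\le r\quad\text{for all }w\text{ with }\textstyle\sum_pw_p=1. \tag{6}$$

Assume (6), and let $B_I$ consist of any $r+1$ rows. By homogeneity, $|\sum_pw_p|\le\|B_Iw\|_\infty/\varepsilon$ for all $w$. So $B_Iw\mapsto\sum_pw_p$ is a well-defined functional of norm at most $1/\varepsilon$. By Hahn–Banach there is $a$ with $aB_I=\mathbf 1$ and $\|a\|_1\le1/\varepsilon$. This gives $\kappa\le17/(16\varepsilon)=544K/L$, as required.

To prove (6), fix $w$ and let $J=\{j:|1-w_j|<1/2\}$. For a row of class $j$,

$$\langle b,w\rangle=1-w_j+\eta X_j,\qquad X_j=\sum_{p\ne j}w_pU_p .$$

*Case 1: $|J|\le1$ and $\|w\|_1\le4$.* Every row of a class $j\notin J$ has $|\langle b,w\rangle|\ge\frac12-\frac14>\varepsilon$. So the count in (6) is at most $r$ for every outcome.

*Case 2: all other $w$.* Let $P_j=\Pr(|\langle b,w\rangle|<\varepsilon)$ for a row of class $j$. We show that $\sum_jP_j\le1/2$.

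Let $N_j=(\sum_{p\ne j}w_p^2)^{1/2}$. This is positive, since $N_j=0$ would make $w$ a coordinate vector, which falls under Case 1. The density of $X_j$ is symmetric and unimodal, being a convolution of such densities. Ball's theorem [11], that hyperplane sections of the unit cube have volume at most $\sqrt2$, bounds it by $1/(\sqrt2N_j)$. By unimodality and Markov's inequality, its value at $x\neq0$ is also at most $\frac2{|x|}\Pr(X_j\ge|x|/2)\le2N_j/x^2$.

Given $\eta$, the density of $\eta X_j$ at $x$ is thus at most $2\min\{1/(\eta N_j),\ \eta N_j/x^2\}$. Averaging over $\eta$ and summing geometric series bounds the unconditional density by

$$\min\Big\{\frac8{L|x|},\ \frac{32\sqrt K}{LN_j}\Big\}.$$

For $j\notin J$, the event defining $P_j$ puts $\eta X_j$ in an interval of length $2\varepsilon$ on which $|x|\ge1/4$. The first bound gives $P_j\le1/(8K)$. For $j\in J$, the second gives $P_j\le1/(8\sqrt KN_j)$.

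- If $|J|\ge2$, then $N_j\ge\frac12\sqrt{|J|-1}\ge\sqrt{|J|/8}$, so $\sum_{j\in J}P_j\le\sqrt8/8<3/8$.
- If $J=\{j\}$, then $\|w\|_1>4$ and $|w_j|<3/2$. So $N_j\ge1/\sqrt K$ and $P_j\le1/8$.

Hence $\sum_jP_j\le1/2$ throughout Case 2.

The slabs $\{b\in\mathbb R^K:|\langle b,w\rangle|<\varepsilon\}$ form a class of finite VC dimension. Their empirical frequencies therefore converge in probability to their true probabilities, uniformly in $w$ [12]. For large $r$, with positive probability all these deviations are at most $1/(2K)$ in each of the $K$ classes. The count in (6) is then at most $r\sum_j\big(P_j+\frac1{2K}\big)\le r$ for every $w$ in Case 2. ∎

### 6.7 Amplification of the Complex Cyclic MDS Code

We justify the entry for [2] in the table of Section 1.1. Let $\omega=e^{2\pi\sqrt{-1}/n}$. In [2, Section V-A], the non-zero entries of each row are, up to a common factor, $c_j=\prod_{m=s+1}^{n-1}(\omega^j-\omega^m)$ for $0\le j\le s$.

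The product of $|\omega^j-\omega^m|$ over all $m\ne j$ is $n$. Hence $|c_j|=n/(\Pi_j\Pi_{s-j})$, where $\Pi_j=\prod_{u=1}^j2\sin(\pi u/n)$. Statement (1) also holds for complex matrices. For $s=2j\le n/2$ it gives

$$
\kappa\ge\Big|\frac{c_j}{c_0}\Big|=\prod_{u=1}^j\frac{\sin(\pi(j+u)/n)}{\sin(\pi u/n)}\ge\prod_{u=1}^j2\cos\frac{\pi u}n\ge2^{s/4}. \qquad ∎
$$
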